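# Chasing Demand at an Unknown Pace: Exact Regret Rates under Unknown Variation and Heavy-Tailed Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices one product for $T$ periods while a linear demand curve drifts. Keskin and Zeevi showed that regret of order $B^{1/3}T^{2/3}$ is optimal when the seller knows a bound $B$ on the quadratic variation of the demand parameters and the demand shocks have exponential moments. We remove both requirements. If the shocks have a bounded moment of order $\gamma\in(1,2]$, the minimax regret is of order $\sqrt T+B^{1/3}T^{2/3}+T^{2/\gamma-1}$. One randomized policy attains this rate within a constant factor without knowing $B$, $\gamma$ or $T$, whereas earlier adaptive policies lose logarithmic factors and need light tails. In particular, the $T^{2/3}$ rate holds if and only if $\gamma\ge 6/5$. The same policy is rate optimal under a $q$-variation budget for every $q>0$. When the shocks have finite variance, a variant needs a budget only on the optimal price.

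*Key words:* dynamic pricing, demand learning, variation budget, adaptivity, heavy tails, minimax regret.

## 1. Introduction.

### 1.1. Background and overview.

A firm that learns its demand curve from sales data must decide how often to test prices and how long to trust the results. Consider an online distributor of industrial supplies. Its customers' price sensitivity moves at a pace that the firm cannot forecast, and its daily sales are occasionally dominated by one very large order. A surprising week may mean that the demand curve has moved, or it may mean nothing.

Keskin and Zeevi [14] gave the standard formulation of this problem. Demand is linear in price, its parameters have quadratic variation at most $B$ over $T$ periods, and the shocks are i.i.d. with exponential moments. Their main result is that the optimal regret has order $B^{1/3}T^{2/3}$ [14, Theorems 1 and 3]. The policy that attains this rate is tuned to $B$. For unknown $B$, their bound is a multiple of $T^{2/3}$ that grows linearly in $B$ [14, Theorem 2]. Jiang and Zhao [12] recently reduced the cost of not knowing $B$ to a polylogarithmic factor, for sub-Gaussian shocks.

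This paper asks whether any such factor is needed, and how light the tails have to be. We answer both questions up to constants.

### 1.2. Main contributions and qualitative insights.

**Summary of results.** Suppose that the $q$-variation of the demand parameters is at most $B\le T$, and that the shocks have a bounded moment of order $\gamma\in(1,2]$. We prove that the minimax regret has order
$$
\mathfrak r(T,B,q,\gamma):=\sqrt T+B^{\frac2{q+4}}\,T^{\frac{q+2}{q+4}}+T^{\frac2\gamma-1}.\tag{1.1}
$$
A single policy attains this order for all $T,B,q,\gamma$ (Theorems 1 and 2). The setting of [14] is contained in the case $q=\gamma=2$.

| Source | Knows $B$ | Shocks | Regret for $q=2$ |
|---|---|---|---|
| [14, Theorem 3] | yes | exponential moments | $O(B^{1/3}T^{2/3})$ |
| [14, Theorem 2] | no | exponential moments | $O((1+B)T^{2/3})$ |
| [12] | no | sub-Gaussian | $(\sqrt T+B^{1/3}T^{2/3})\,\mathrm{polylog}\,T$ |
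| This paper | no | moment of unknown order $\gamma$ | $\Theta(\sqrt T+B^{1/3}T^{2/3}+T^{2/\gamma-1})$ |

Unlike the two policies of [14] in the table, ours uses a bound on the mean absolute shock and is randomized. Proposition 1 shows that our guarantee is impossible without randomization.

**On the price of an unknown budget.** The price is a constant factor, even when the seller does not know which kind of budget applies. Adapting to $q$ can give a polynomial gain. For a monotone drift of fixed total size, we obtain $O(T^{3/5})$ by taking $q=1$, while the bounds in [12, 14] have exponent $2/3$.

**On heavy tails.** Tails enter (1.1) through an additive term that does not involve $B$. That term has no effect on the rate when $\gamma\ge4/3$. For a fixed quadratic variation budget, it has no effect exactly when $\gamma\ge6/5$. The reason is that a robust estimator tracks the demand curve up to a vertical offset. Because this offset is constant over time, the data used to estimate it never become obsolete.

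**On which changes matter.** Our policy also recovers the $O(\sqrt T\log T)$ bound of [14] for bursty changes, with no minimum jump size (Theorem 3). For shocks of finite variance, a variant satisfies the same bounds with variation measured only on the optimal price (Theorem 4).

**Organization of the paper.** After reviewing the literature, we state the model in Section 2. Section 3 gives the lower bound, the policy and the main theorem. Section 4 treats bursty changes and fluctuations in market size, and Section 5 concludes. The appendices contain all proofs.

### 1.3. Related literature.

For a fixed unknown demand curve, the optimal regret grows like $\sqrt T$ [4, 13]. Variation budgets were studied by Keskin and Zeevi [14] in pricing and by Besbes et al. [3] in stochastic optimization. Zhao et al. [24] consider pricing with high-dimensional covariates. The closest work to ours is that of Jiang and Zhao [12]. Up to logarithms, their policy attains the better of the quadratic variation rate and the piecewise stationary rate, knowing neither budget. They allow covariates and generalized linear demand, which we do not.

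Scheduling random tests at many scales is an idea of Auer et al. [2] and Chen et al. [7]. It was developed by Wei and Luo [22] and Wang [21], and it is also the basis of [12]. We use it too, with tests that stop early in the manner of Wald [19]. The resulting bounds in [2, 7, 12, 21, 22] carry logarithmic factors. We avoid them by accepting false alarms with constant probability and subdividing time after each alarm. Recursive partitions [9] and thresholds that depend on the scale [8] have related roles in nonparametric regression. For measures of change based on the optimal action, see [15, 17, 23].

In bandit problems with general heavy-tailed rewards, the regret exponent worsens as soon as the variance is infinite [5]. In online optimization with heavy-tailed gradients, the noise term also grows with the drift [1]. Here the shocks are additive and have a common law, which allows a better outcome. Our estimator is Huber's [11]. It is known that asymmetric errors bias only the intercept of such an estimator [6], and that the intercept can be corrected separately [20]. We make that correction with a median of means [16].

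## 2. Problem formulation.

**Basic model elements.** In period $t$ the seller charges $p_t\in[\ell,u]$, where $0<\ell<u$, and observes
$$
D_t=d_t(p_t)+\epsilon_t,\qquad d_t(p):=\alpha_t+\beta_tp.\tag{2.1}
$$
The sequence $\boldsymbol\theta=(\theta_t)$, with $\theta_t=(\alpha_t,\beta_t)$, is unknown and fixed in advance. It lies in a known compact rectangle $\Theta\subset\mathbb R\times(-\infty,0)$ with nonempty interior. As in [14], the optimal price $\varphi(\theta):=-\alpha/(2\beta)$ lies in $(\ell,u)$ for all $\theta\in\Theta$. Write $p_t^*:=\varphi(\theta_t)$, and let $\Pi$ be the Euclidean projection onto $\Theta$. The map $\varphi\circ\Pi$ is Lipschitz.

The shocks $\epsilon_t$ are i.i.d. with an unknown law $F$. Fix $\sigma>0$. For $\gamma\in(1,2]$, let $\mathcal F_\gamma$ be the set of laws with
$$
\mathbb E\epsilon_1=0,\qquad\mathbb E|\epsilon_1|^\gamma\le\sigma^\gamma.
$$
The seller knows $\sigma$, which our policy uses only as a bound on $\mathbb E|\epsilon_1|$. We do not assume that $F$ is symmetric or has a density.

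**Measures of change.** For a sequence $\mathbf z=(z_1,\dots,z_T)$ and $q,\delta>0$, define
$$
V_q(\mathbf z):=\max\sum_i\|z_{t_i}-z_{t_{i-1}}\|^q,\qquad
\Psi_\delta(\mathbf z):=\max\sum_i\log_+^6\frac{\|z_{t_i}-z_{t_{i-1}}\|}{\delta}.
$$
Both maxima range over all $1\le t_0<t_1<\dots<t_r\le T$, and $\log_+x:=\max\{\log x,0\}$. The quadratic variation of [14] is $V_2$. The quantity $\Psi_\delta$ ignores moves smaller than $\delta$ and gives larger moves only a logarithmic weight. Put
$$
\mathcal G(\mathbf z):=\sqrt T+\inf_{\delta>0}\big\{T\delta^2+\delta^{-2}\Psi_\delta(\mathbf z)\big\}.\tag{2.2}
$$
Since $\log_+^6x\le(6/q)^6x^q$, the choice $\delta=(V_q(\mathbf z)/T)^{1/(q+4)}$ gives, for every $q>0$,
$$
\mathcal G(\mathbf z)\le\sqrt T+\big(1+(6/q)^6\big)\,V_q(\mathbf z)^{\frac2{q+4}}\,T^{\frac{q+2}{q+4}}.\tag{2.3}
$$
If $V_q(\mathbf z)=0$, let $\delta\downarrow0$ instead. Finally, $S(\mathbf z)$ denotes one plus the number of periods $t<T$ with $z_{t+1}\ne z_t$.

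**Pricing policies and performance metric.** A policy $\pi$ chooses $p_t$ from past prices, past demands and an independent random seed. As in [14], regret is the expected sum of the fractions of optimal revenue lost in each period. For linear demand, it equals
$$
\Delta^\pi_{\boldsymbol\theta,F}(T)=\mathbb E\sum_{t=1}^T\Big(\frac{p_t-p_t^*}{p_t^*}\Big)^2.\tag{2.4}
$$
This lies between $u^{-2}$ and $\ell^{-2}$ times $\mathbb E\sum_t(p_t-p_t^*)^2$. The worst-case regret is
$$
\mathcal R^\pi(T,B,q,\gamma):=\sup\big\{\Delta^\pi_{\boldsymbol\theta,F}(T):V_q(\boldsymbol\theta)\le B,\ F\in\mathcal F_\gamma\big\}.
$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Theta,\ell,u,\sigma$. Their values may change from line to line.

## 3. Analysis of the unknown-budget problem.

### 3.1. A lower bound on regret.

The first result applies even to a seller who knows $T,B,q$ and $\gamma$.

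**Theorem 1. (lower bound on regret)** *There is $c>0$ such that $\mathcal R^\pi(T,B,q,\gamma)\ge c\,\mathfrak r(T,B,q,\gamma)$ for every policy $\pi$ and all $T\ge1$, $B\in[0,T]$, $q>0$ and $\gamma\in(1,2]$.*

The first two terms of (1.1) come from the construction in [14], which rotates the demand curve about the optimal price. The third comes from a standard device for heavy tails [5]: part of the mean demand is carried by orders so rare that the seller may never see one.

The next result explains why we allow randomization.

**Proposition 1. (need for randomization)** *Let $\theta^0$ be the center of $\Theta$, and let all shocks be zero. Suppose that a nonrandomized policy has $T$-period regret $R$ when $\theta_t\equiv\theta^0$. Then it has regret at least $cT-CR$ for some $\boldsymbol\theta$ with $V_2(\boldsymbol\theta)\le CR$.*

Thus a nonrandomized policy with sublinear regret in this static environment has linear regret under some sublinear budget.

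### 3.2. A robust estimator.

Let $H:=\sigma+\max\{|\alpha+\beta p|:(\alpha,\beta)\in\Theta,\ p\in[\ell,u]\}$, and let $\psi(z)$ be $z$ truncated to $[-5H,5H]$. The proof of Lemma 1 shows that there is a unique *offset* $\chi\in[-\sigma,\sigma]$ with $\mathbb E\psi(\epsilon_1-\chi)=0$. We track the *target*
$$
\mu_t:=\frac1{3H}\big(d_t(\ell)+\chi,\ d_t(u)+\chi\big).\tag{3.1}
$$
It lies in $\mathcal M:=[-\frac13,\frac13]^2$, a set of diameter at most one. For an interval $I$ of periods, define the oscillation $o(I):=\max_{s,t\in I}\|\mu_s-\mu_t\|$. We abbreviate $o(\{t,\dots,t+L-1\})$ to $o(t,L)$.

A *probe of size $k$* occupies an interval $I$ of $k$ periods. It charges $\ell$ in the first $\lfloor k/2\rfloor$ periods and $u$ in the others. For each of the two prices, it finds the largest $z\in[-H,H]$ such that
$$
\sum_s\psi(D_s-z)\ge0,
$$
where the sum runs over the periods of $I$ at that price. It takes $z=-H$ if there is no such value. The output $\hat\mu_I\in\mathcal M$ is this pair of values divided by $3H$.

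**Lemma 1. (accuracy of a probe)** *With $K=600$,*
$$
\mathbb E\|\hat\mu_I-\mu_t\|^2\le K\big(|I|^{-1}+o(I)^2\big)\qquad\text{for all intervals }I\text{ and all }t\in I.\tag{3.2}
$$

### 3.3. Designing a rate optimal policy.

**Subdividing time.** Cut time into consecutive *root* intervals of lengths $1,4,16,\dots$. Recursively divide each interval of length greater than one into four equal *children*.

A root is *opened* in its first period. Opening an interval $J$ starts a *round*, which lasts until $J$ ends or an alarm is raised. After an alarm, the remaining periods of $J$ pass to its children. Each child that contains a remaining period is opened in the first such period, and the same rule then applies to that child. Every period therefore belongs to exactly one round, and every interval hosts at most one round.

**Price experiments within a round.** Let $|J|=m=4^a$ and $A:=2^{15}K$. Define
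$$
k_j:=2^{a-j}\quad(0\le j\le a),\qquad \rho_j:=\frac1{8k_0k_j\min\{j^2,a\}}\quad(1\le j\le a).\tag{3.3}
$$
Then $k_0=\sqrt m$ and $\sum_j\rho_jk_j\le1/(2k_0)$. The round proceeds as follows.

1. *Pilot.* Run a probe of size $k_0$, and call its output $x$.
2. *Free periods.* A later period is *free* if no audit is in progress when it begins. In a free period, draw at most one level, choosing $j\in\{1,\dots,a\}$ with probability $\rho_j$. If a level is drawn, an audit of that level starts in this period. Otherwise the period is an *earning period*.
3. *Audits.* An audit of level $j$ runs consecutive probes of size $k_j$. A probe is *positive* if $\|\hat\mu-x\|^2>A/k_j$. After each probe, the audit is *abandoned* if at most half of its probes so far are positive. An audit that survives its $j$th probe raises an alarm.
4. *Running totals.* Each level has a total $\Sigma_j$, which starts the round at zero. The first probe of every level-$j$ audit adds $\|\hat\mu-x\|^2-A/k_j$ to $\Sigma_j$. An alarm is raised if $\Sigma_j\ge4k_j$.

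A probe cut short by the end of $J$ is discarded. Step 3 detects changes that last at least as long as an audit. Step 4 detects changes that are briefer but frequent.

**Prices in earning periods.** Let $x_t$ be the output of the last pilot completed before period $t$, with $x_1=0$. Let $f_t$ be the affine function with $(f_t(\ell),f_t(u))=3Hx_t$. It estimates $d_t+\chi$.

For $t\ge4$, split the first $3\lfloor(t-1)/3\rfloor$ periods into three equal blocks. Let $\hat\chi_t$ be the median of the three block averages of the residuals $f_s(p_s)-D_s$. Put $\hat\chi_t=0$ for $t\le3$. In an earning period, charge
$$
p_t=\varphi(\Pi\hat\theta_t),
$$
where $\hat\theta_t$ consists of the intercept and slope of $f_t-\hat\chi_t$. This defines a policy $\pi^\star$ that does not depend on $T,B,q$ or $\gamma$.

### 3.4. Performance of the policy.

The *tracking cost* of period $t$ is $\|x_t-\mu_t\|^2$ if $t$ is an earning period, and $1$ otherwise. Let $\Gamma(T)$ be the sum of these costs over $t\le T$.

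Lemmas 2–4 use only three facts about probes:

- targets and outputs lie in a set of diameter at most one;
- the output on a given interval is independent of the past and of the decision to start the probe;
- inequality (3.2) holds with some $K\ge1$.

The constants in these lemmas depend only on $K$. Statements about a round are conditional on the history at its opening.

Call $J$ *calm* if $o(J)^2\le|J|^{-1/2}$, and *rough* otherwise. Children of calm intervals are calm.

**Lemma 2. (false alarms)** *A round on a calm interval raises an alarm with probability at most $1/4$.*

In a round on $J$, say that level $j\ge1$ is *stable at $t$* if $o(\{t,\dots,t+jk_j-1\}\cap J)^2\le1/k_j$. Let $\nu_t$ be the largest value of $1/k_j$ among the levels that are not stable at $t$, and let $\nu_t=0$ if all levels are stable. Define
$$
\Lambda(J):=\min\Big\{\log^2\big(e+\sqrt{|J|}\,o(J)^2\big),\ \log(e|J|)\Big\}.
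$$

**Lemma 3. (cost of a round)** *Consider a round on $J$, where $|J|=m=4^a$. Let $\mathcal T$ be its set of periods and $\Gamma_J$ its total tracking cost. Then*
$$
\mathbb E\Gamma_J\le C\Big(\sqrt m\,\Lambda(J)+\mathbb E\sum_{t\in\mathcal T}\nu_t\Big).\tag{3.4}
$$
*Moreover, for every $k\in\{k_1,\dots,k_a\}$,*
$$
\mathbb E\Gamma_J\le C\Big(ak^2\sqrt m+\mathbb E\sum_{t\in\mathcal T}\big(k^{-1}+o(t,k)^2\big)\Big).\tag{3.5}
$$

**Lemma 4. (aggregate tracking cost)** *For every $T\ge1$, we have $\mathbb E\Gamma(T)\le C\,\mathcal G(\boldsymbol\mu)$. If $S(\boldsymbol\mu)\le S\le T$, we also have $\mathbb E\Gamma(T)\le C\sqrt{ST}\log(2T/S)$.*

The next lemma is the only place where $\gamma$ enters the upper bound.

**Lemma 5. (loss due to the offset)** *For all $\boldsymbol\theta$, $\gamma\in(1,2]$ and $F\in\mathcal F_\gamma$,*
$$
\Delta^{\pi^\star}_{\boldsymbol\theta,F}(T)\le C\big(\mathbb E\Gamma(T)+\sqrt T+T^{2/\gamma-1}\big).
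$$

Together, these lemmas give our main result.

**Theorem 2. (rate optimality without knowledge of the budget)** *There is a constant $C$ such that, for all $T\ge1$, $\boldsymbol\theta\in\Theta^T$, $\gamma\in(1,2]$ and $F\in\mathcal F_\gamma$,*
$$
\Delta^{\pi^\star}_{\boldsymbol\theta,F}(T)\le C\big(\mathcal G(\boldsymbol\theta)+T^{2/\gamma-1}\big).\tag{3.6}
$$
*Consequently, $\mathcal R^{\pi^\star}(T,B,q,\gamma)\le C(1+q^{-6})\,\mathfrak r(T,B,q,\gamma)$ for all $q>0$ and $B\ge0$. In particular, if $\gamma\ge4/3$, then*
$$
\Delta^{\pi^\star}_{\boldsymbol\theta,F}(T)\le C\big(\sqrt T+V_2(\boldsymbol\theta)^{1/3}T^{2/3}\big).
$$

**Remark 1.** The budget may grow with $T$. Theorem 2 therefore gives the rate $T^{(2+\nu)/3}$ of [14, Theorem 6] for budgets of order $T^\nu$, without knowledge of the exponent $\nu$.

**Discussion.** Two features of the policy remove the logarithms. First, false alarms need not be rare. An alarm opens at most four intervals, each with half the cost of its parent. On a calm interval this happens with probability at most $1/4$, so the expected costs decay geometrically down the tree.

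Second, the evidence required to confirm a change depends on its size relative to the pilot's accuracy, and not on $T$. A change that is $y$ times larger than this accuracy raises the cost of a round by a factor of order $\log^2y$. It consumes $y^q$ times more of the budget, which more than compensates.

## 4. Bursty changes and fluctuating market size.

### 4.1. Bursty changes.

The policy $\pi^\star$ needs no modification when demand changes only a few times.

**Theorem 3. (near-optimality under bursty changes)** *If $S(\boldsymbol\theta)\le S\le T$ and $F\in\mathcal F_\gamma$, then*
$$
\Delta^{\pi^\star}_{\boldsymbol\theta,F}(T)\le C\big(\sqrt{ST}\log(2T/S)+T^{2/\gamma-1}\big).
$$

In the bursty setting of [14], $S$ is bounded and $\gamma=2$. The bound is then $O(\sqrt T\log T)$, as in [14, Theorem 4]. That theorem uses a separate policy tuned to a known minimum jump size.

### 4.2. A budget on the optimal price alone.

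Multiplying the demand curve by a positive factor does not move the optimal price, but it does consume the budget on $\boldsymbol\theta$. When the variance is finite, a different probe makes such changes free.

Take $\mu_t:=p_t^*/(u-\ell)$ as the target. In each period $s$ of a probe, choose $p_s\in\{\ell,u\}$ by a fair coin, and compute
$$
Z_s:=2\mathfrak X^{-1}(1,p_s)^{\mathsf T}D_s,\qquad \mathfrak X:=\sum_{p\in\{\ell,u\}}(1,p)^{\mathsf T}(1,p).
$$
The output is $\hat\mu_I:=\varphi(\Pi\bar Z_I)/(u-\ell)$, where $\bar Z_I$ is the average of $Z_s$ over $I$. Appendix C verifies (3.2) for this probe with an explicit $K$. Let $\pi^\circ$ run the rounds of Section 3.3 with this probe and this $K$, and charge $(u-\ell)x_t$ in earning periods.

**Theorem 4. (only the optimal price matters)** *Suppose that the shocks are independent, with mean zero and variance at most $\sigma^2$. They need not have a common law. For all $T\ge1$ and $\boldsymbol\theta\in\Theta^T$, the regret of $\pi^\circ$ is at most*
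$$
C\min\Big\{\mathcal G(\mathbf p^*),\ \sqrt{S(\mathbf p^*)T}\,\log\frac{2T}{S(\mathbf p^*)}\Big\},\qquad\text{where }\mathbf p^*:=(p_1^*,\dots,p_T^*).
$$

In particular, the regret is $O(\sqrt T+V_2(\mathbf p^*)^{1/3}T^{2/3})$. If only the market size changes, it is $O(\sqrt T)$, even when $V_2(\boldsymbol\theta)$ has order $T$.

## 5. Concluding remarks.

**Two rates of information depreciation.** The policy $\pi^\star$ discards its estimate of the demand curve at every alarm, but it keeps all residuals for estimating the offset. This separation makes the costs of drift and of heavy tails add up in (1.1). It relies on the shocks having the same law in all periods and at all prices.

**Limits of the results.** We have not optimized the constants, and the threshold $A$ is far more conservative than one would use in practice. Theorem 3 exceeds the lower bound in Appendix A by one logarithmic factor, which we do not claim is necessary. The analysis also requires that $\boldsymbol\theta$ does not react to the seller's prices.

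## Appendix A: Proofs of the lower bounds.

Let $\theta^0=(\alpha^0,\beta^0)$ be the center of $\Theta$, and let $p^0:=\varphi(\theta^0)$. Fix $c_1\in(0,\sigma/2]$ so small that $c_1\sqrt{1+u^2}\le1$ and the ball of radius $c_1\sqrt{1+u^2}$ about $\theta^0$ lies in $\Theta$.

**Proof of Theorem 1.** *The first two terms.* Let $F=\mathcal N(0,\sigma^2)$, which belongs to every $\mathcal F_\gamma$. For an integer $1\le m\le T$, put $\zeta:=c_1m^{-1/4}$ and $\theta^1:=\theta^0+\zeta(p^0,-1)$. Then $\|\theta^1-\theta^0\|\le m^{-1/4}$, and
$$
g:=|\varphi(\theta^1)-p^0|=\frac{p^0\zeta}{2(|\beta^0|+\zeta)}\ge c\zeta.
$$
Form $\lfloor T/m\rfloor$ consecutive blocks of length $m$. Assign $\theta^0$ or $\theta^1$ to each block by independent fair coins, and keep the last value in any leftover periods.

Fix a block, and condition on the seed and the earlier history. Let $\mathbb P_i$ be the law of the block's data under $\theta^i$. Let $Q_i:=\mathbb E_i\sum_t(p_t-\varphi(\theta^i))^2$, where the sum is over the block. The two mean demands at price $p$ differ by $\zeta(p^0-p)$, so the chain rule gives
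$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\zeta^2Q_0/(2\sigma^2).
$$
If $Q_0\le\sqrt m$, this is at most $1/8$. Pinsker's inequality then gives, for each $t$ in the block,
$$
\mathbb P_0(|p_t-p^0|\ge g/2)+\mathbb P_1(|p_t-p^0|<g/2)\ge1/2,
$$
and hence $Q_0+Q_1\ge mg^2/8$. So $Q_0+Q_1\ge c\sqrt m$ whether or not $Q_0\le\sqrt m$. Summing over blocks, some assignment has regret at least $cT/\sqrt m$.

For $m=T$ the sequence is constant, which gives the term $\sqrt T$. In general, $V_q(\boldsymbol\theta)\le Tm^{-(q+4)/4}$. If $B>0$ and $(T/B)^{4/(q+4)}\le T$, take $m=\lceil(T/B)^{4/(q+4)}\rceil$ to obtain the second term of (1.1). Otherwise that term is at most $\sqrt T$. We note that the choice $m=\lceil T/S\rceil$ gives the lower bound $c\sqrt{ST}$ for sequences with $S(\boldsymbol\theta)\le S\le T$.

*The third term.* Put $\lambda:=1/(2T)$ and $\zeta:=c_1\lambda^{1-1/\gamma}$. Compare two static environments. The first has parameter $\theta^0$ and zero shocks. The second has parameter $\theta^0+(\zeta,0)$ and shocks $\epsilon_t=\zeta(\xi_t/\lambda-1)$, where the $\xi_t$ are i.i.d. Bernoulli with mean $\lambda$. These shocks are centered, and
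$$
(\mathbb E|\epsilon_t|^\gamma)^{1/\gamma}\le2\zeta\lambda^{1/\gamma-1}\le\sigma.
$$
With probability at least $1/2$, all of $\xi_1,\dots,\xi_T$ vanish. On that event, the same seed produces the same prices in both environments. The optimal prices differ by $\zeta/(2|\beta^0|)$, so the two regrets sum to at least $cT\zeta^2\ge cT^{2/\gamma-1}$.

The largest of the three terms is at least one third of their sum. Q.E.D.

**Proof of Proposition 1.** Let $p_1,\dots,p_T$ be the prices charged in the static environment. They satisfy $\sum_t(p_t-p^0)^2\le u^2R$. Put $\theta_t:=\theta^0+c_1(p_t,-1)$. This leaves the demand at $p_t$ unchanged, so by induction the policy charges the same prices.

Each period occurs in at most two increments of a partition. Hence $V_2(\boldsymbol\theta)\le4c_1^2\sum_t(p_t-p^0)^2\le CR$. Also,
$$
2\beta_t(p_t-p_t^*)=\alpha_t+2\beta_tp_t=2\beta^0(p_t-p^0)-c_1p_t.
$$
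Since $p_t\ge\ell$, we get $(p_t-p_t^*)^2\ge c-C(p_t-p^0)^2$. Summing over $t$ completes the proof. Q.E.D.

## Appendix B: Proofs of the upper bounds in Section 3.

**Proof of Lemma 1.** Let $h(z):=\mathbb E\psi(z+\epsilon_1)$. This function is continuous and nondecreasing, and $|h(z)-\psi(z)|\le\mathbb E|\epsilon_1|\le\sigma$. Hence $h(-\sigma)\le0\le h(\sigma)$. Markov's inequality gives $\mathbb P(|\epsilon_1|<2H)\ge1/2$. For $-3H\le z'\le z\le3H$, it follows that
$$
h(z)-h(z')=\int_{z'}^z\mathbb P(|s+\epsilon_1|<5H)\,ds\ge\frac{z-z'}2.\tag{B.1}
$$
So there is a unique $\chi\in[-\sigma,\sigma]$ with $h(-\chi)=0$.

Inequality (3.2) is trivial for $|I|=1$. Otherwise, each price $p\in\{\ell,u\}$ is charged $k'\ge|I|/3$ times. Fix $p$. Let $\hat z$ be the value that the probe finds, and let $U(z)$ be the average of $\psi(D_s-z)$ over these $k'$ periods. Put $z_s:=d_s(p)+\chi$ and $\omega:=3H\,o(I)$, so that $|z_s-z_t|\le\omega$ for $s,t\in I$.

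Let $y>0$, and suppose that $z:=z_t+\omega+y\le H$. Then $y\le2H$, and (B.1) gives
$$
\mathbb EU(z)\le h(-\chi-y)\le-y/2.
$$
Since $U$ is nonincreasing, $\hat z>z$ implies $U(z)\ge0$. By Hoeffding's inequality, this has probability at most $\exp(-k'y^2/(200H^2))$. If $z>H$, the event $\hat z>z$ is empty. The lower tail is handled in the same way, so
$$
\mathbb P(|\hat z-z_t|>\omega+y)\le2\exp\big(-k'y^2/(200H^2)\big).
$$
Integrating gives $\mathbb E(\hat z-z_t)^2\le2\omega^2+800H^2/k'$. Adding over the two prices and dividing by $9H^2$ bounds the left side of (3.2) by $4\,o(I)^2+534/|I|$. Q.E.D.

For the next three proofs, fix a round on $J$. If its pilot is cut short, the round costs at most $\sqrt m$ and raises no alarm. Whether this happens is determined at the opening, so we may assume that the pilot is completed.

Put $y_t:=\|x-\mu_t\|$ and $Y:=\max_{t\in J}y_t$. For any period $s$ of the pilot, $Y\le y_s+o(J)$. Thus (3.2) gives
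$$
\mathbb EY^2\le4K\big(k_0^{-1}+o(J)^2\big).\tag{B.2}
$$

**Lemma B.1. (behavior of an audit)** *Suppose that an audit of level $j$ starts at $t$, and that level $j$ is stable at $t$. The following statements hold conditionally on the past.*

*(a) If $y_t^2\le A/(4k_j)$, the expected duration of the audit is at most $2k_j$. It raises an alarm through Step 3 with probability at most $16^{-j}$.*

*(b) If $y_t^2\ge4A/k_j$, the audit is abandoned with probability at most $1/15$.*

**Proof.** Call a completed probe of the audit *faulty* if $\|\hat\mu-\mu_t\|^2>A/(4k_j)$. By stability and (3.2), $\mathbb E\|\hat\mu-\mu_t\|^2\le6K/k_j$. Each probe is therefore faulty with conditional probability at most $24K/A<2^{-10}$. A union bound over subsets gives
$$
\mathbb P(\text{the first $i$ probes are completed and at least $i/2$ are faulty})\le2^i\,2^{-5i}=16^{-i}.
$$

In case (a), the triangle inequality shows that every positive probe is faulty. The audit therefore survives $i$ probes with probability at most $16^{-i}$, which gives both claims.

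In case (b), every probe that is not positive is faulty. The probability of abandonment is therefore at most $\sum_{i\ge1}16^{-i}=1/15$. Q.E.D.

**Proof of Lemma 2.** On a calm interval, every level is stable at every period. By (B.2),
$$
\mathbb P\big(Y^2>A/(8k_0)\big)\le64K/A=2^{-9}.
$$
Condition on a pilot output with $Y^2\le A/(8k_0)$. Then Lemma B.1(a) applies to every audit. The expected number of level-$j$ audits is at most $m\rho_j\le2^j/8$. So Step 3 raises an alarm with probability at most $\sum_{j\ge1}8^{-j}/8=1/56$.

For Step 4, let $W:=\|\hat\mu-x\|^2\in[0,1]$ come from the first probe of a level-$j$ audit. Conditionally on the past,
$$
\mathbb EW\le4K/k_j+2Y^2\le A/(2k_j),\qquad\text{so}\qquad\mathbb Ee^W\le1+2\,\mathbb EW\le e^{A/k_j}.
$$
Thus $e^{\Sigma_j}$ is a nonnegative supermartingale started at one. By the maximal inequality, $\Sigma_j$ reaches $4k_j$ with probability at most $e^{-4k_j}$. The sum over $j$ is below $0.02$. The three probabilities add up to less than $1/4$. Q.E.D.

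**Proof of Lemma 3.** The pilot costs $\sqrt m$. Charge the whole duration of each audit to the free period in which it starts.

*Proof of (3.4).* Consider a free period $t$. A level to which Lemma B.1(a) applies contributes at most $2\rho_jk_j$ to the expected charge. Any other level satisfies $1/k_j\le y_t^2+\nu_t$, and it contributes at most
$$
\rho_j\,jk_j\le j/k_0=j2^{-j}/k_j\le j2^{-j}(y_t^2+\nu_t).
$$
An earning period costs $y_t^2$. The conditional expected charge at $t$ is therefore at most
$$
k_0^{-1}+3(y_t^2+\nu_t).\tag{B.3}
$$

Call $t$ *exposed* if $y_t^2\ge8A\max\{k_0^{-1},\nu_t\}$. The free periods that are not exposed contribute at most $8A(\sqrt m+\sum_{t\in\mathcal T}\nu_t)$ to $\sum y_t^2$.

Let $t$ be exposed. Since $4A/k_1\le y_t^2\le1$, there is a unique level $j(t)\in\{1,\dots,a\}$ with
$$
4A/k_{j(t)}\le y_t^2<8A/k_{j(t)}.
$$
This level is stable at $t$, because $1/k_{j(t)}>y_t^2/(8A)\ge\nu_t$. An audit that is not abandoned is the last audit of the round, so there is at most one such audit. Lemma B.1(b) therefore gives
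$$
\frac{14}{15}\,\mathbb E\Big[\sum_{t\text{ free and exposed}}\rho_{j(t)}\ \Big|\ x\Big]\le1.
$$
By (3.3), $y_t^2\le64Ak_0\min\{j(t)^2,a\}\,\rho_{j(t)}$. Also $2^{j(t)}=k_0/k_{j(t)}\le k_0Y^2$. It follows that
$$
\mathbb E\sum_{t\text{ free and exposed}}y_t^2\le C\sqrt m\ \mathbb E\min\{\log^2(e+k_0Y^2),a\}\le C\sqrt m\,\Lambda(J).
$$
The last step uses (B.2) and the concavity of $s\mapsto\log^2(e+s)$ on $[0,\infty)$. Summing (B.3) over the free periods proves (3.4).

*Proof of (3.5).* The expected total duration of the audits is at most $m\sum_j\rho_j\,jk_j\le a\sqrt m$.

Let $k=k_j$. The final value of $\Sigma_j$ is at most $4k+1$, since each increment is at most one and the round ends once $\Sigma_j\ge4k$. Consider a free period $t$ with $t+k-1\in J$. By (3.2), its conditional expected contribution to $\Sigma_j$ is at least
$$
\rho_j\Big(\tfrac12y_t^2-K\big(k^{-1}+o(t,k)^2\big)-\frac Ak\Big).
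$$
There are fewer than $k$ other free periods, and they contribute nothing to $\Sigma_j$. Taking expectations gives
$$
\mathbb E\sum_{t\text{ free}}y_t^2\le k+\frac{2(4k+1)}{\rho_j}+C\,\mathbb E\sum_{t\in\mathcal T}\big(k^{-1}+o(t,k)^2\big).
$$
Since $1/\rho_j\le8ak\sqrt m$, inequality (3.5) follows. Q.E.D.

**Proof of Lemma 4.** Extend the environment by $\theta_t=\theta_T$ for $t>T$. Run the policy to the end of the root that contains $T$. This root ends in some period $n\le4T$, and it suffices to bound $\mathbb E\Gamma(n)$. Below, $J$ ranges over the roots in $\{1,\dots,n\}$ and their descendants, and $m$ ranges over powers of four.

Fix $k=2^b$ with an integer $b\ge0$. Let $N$ be the largest number of disjoint intervals $I$ with $o(I)^2>1/k$. Splitting the periods into residue classes modulo $L$ gives
$$
\#\{t:o(t,L)^2>1/k\}\le LN\qquad\text{for every }L\ge1.\tag{B.4}
$$

*Step 1: summing over rounds.* Apply (3.4) to the rounds with $a\le4(b+1)$. Suppose that $\nu_t>1/k$ in such a round. Then $\nu_t=1/k'$ for a power of two $k'<k$, and $o(t,4(b+1)k')^2>1/k$. There are $b$ possible values of $k'$. The rounds are disjoint, so (B.4) bounds the sum of $\nu_t$ over all these rounds by
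$$
n/k+4b(b+1)N\le n/k+CkN.
$$

Apply (3.5) to the rounds with $a>4(b+1)$. For these rounds, $k$ is one of $k_1,\dots,k_a$. There are at most $n/4^a$ intervals of length $4^a$, so the terms $ak^2\sqrt m$ add up to at most
$$
nk^2\sum_{a>4(b+1)}a2^{-a}\le Cn/k.
$$
By (B.4) and $o\le1$, the other terms add up to at most $2n/k+kN$. Therefore
$$
\mathbb E\Gamma(n)\le C\Big(\frac nk+kN+\sum_J\mathbb P(J\text{ is opened})\sqrt{|J|}\,\Lambda(J)\Big).
$$

*Step 2: removing the calm intervals.* We have $\Lambda\ge1$ on all intervals and $\Lambda\le2$ on calm ones. By Lemma 2, a descendant $i$ generations below a calm interval $J$ is opened with probability at most $4^{-i}$. So $J$ and its descendants contribute at most
$$
2\sqrt{|J|}\sum_{i\ge0}4^i\,4^{-i}\,2^{-i}=4\sqrt{|J|}
$$
to the last sum. A maximal calm interval is either a root or a child of a rough interval. The square roots of the root lengths add up to at most $2\sqrt n$. Hence
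$$
\mathbb E\Gamma(n)\le C\Big(\sqrt n+\frac nk+kN+\sum_{J\text{ rough}}\sqrt{|J|}\,\Lambda(J)\Big).\tag{B.5}
$$

*Step 3: the first bound.* Fix $\delta>0$, and write $\Psi:=\Psi_\delta(\boldsymbol\mu)$. If $\delta>1/2$, then $\Gamma(T)\le T\le4T\delta^2$. Otherwise, let $k$ be the largest power of two with $k\le1/(4\delta^2)$.

Put $G(I):=\log_+^6(o(I)/\delta)$. The sum of $G(I)$ over any family of disjoint intervals is at most $\Psi$. Since $o(I)^2>1/k$ implies $o(I)>2\delta$, we have $N\le C\Psi$.

If $J$ is rough and $|J|=m\le k^2$, then $o(J)>2\delta$, and so $\Lambda(J)\le\log^2(e+o(J)^2/\delta^2)\le CG(J)$. These intervals contribute at most
$$
C\sum_{m\le k^2}\sqrt m\,\Psi\le Ck\Psi.
$$

If $|J|=m>k^2$, then $\Lambda(J)\le C\big(\log^2(m/k^2)+G(J)^{1/3}\big)$. Hölder's inequality gives $\sum_{|J|=m}G(J)^{1/3}\le(n/m)^{2/3}\Psi^{1/3}$. These intervals contribute at most
$$
C\sum_{m>k^2}\Big(\frac n{\sqrt m}\log^2\frac m{k^2}+n^{2/3}m^{-1/6}\Psi^{1/3}\Big)
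\le C\Big(\frac nk+\Big(\frac nk\Big)^{2/3}(k\Psi)^{1/3}\Big)
\le C\Big(\frac nk+k\Psi\Big).
$$
Thus (B.5) is at most $C(\sqrt T+T\delta^2+\delta^{-2}\Psi)$. Taking the infimum over $\delta$ proves the first bound.

*Step 4: the second bound.* Let $k$ be the largest power of two with $k\le\sqrt{T/S}$. We have $N\le S$, and at most $\min\{S,n/m\}$ intervals of length $m$ are rough. Splitting the sum at $m=n/S$ gives
$$
\sum_m\min\{S,n/m\}\sqrt m\,\log(em)\le C\sqrt{Sn}\,\log(en/S).
$$
Substituting into (B.5) proves the second bound. Q.E.D.

**Proof of Lemma 5.** We use two classical inequalities.

- The von Bahr–Esseen inequality [18]: if $X_1,\dots,X_n$ are independent and centered and $1\le\gamma\le2$, then $\mathbb E|\sum_iX_i|^\gamma\le2\sum_i\mathbb E|X_i|^\gamma$.
- Hardy's inequality [10]: if $a_s\ge0$, then $\sum_t(t^{-1}\sum_{s\le t}a_s)^2\le4\sum_ta_t^2$.

Let $e_s:=f_s(p_s)-d_s(p_s)-\chi$. This is a convex combination of the two coordinates of $3H(x_s-\mu_s)$. Since $\|x_s-\mu_s\|\le1$ in every period,
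$$
\sum_{s\le T}e_s^2\le9H^2\,\Gamma(T).\tag{B.6}
$$

The residual in period $s$ equals $\chi+e_s-\epsilon_s$. For $t\ge4$, put $n_t:=\lfloor(t-1)/3\rfloor\ge(t-1)/5$. Let $\bar\epsilon_1,\bar\epsilon_2,\bar\epsilon_3$ be the averages of the shocks over the three blocks, and let $M_t$ be their median. The median is 1-Lipschitz in the maximum norm, so
$$
|\hat\chi_t-\chi|\le|M_t|+\frac5{t-1}\sum_{s<t}|e_s|.\tag{B.7}
$$
At least two of the three averages have absolute value at least $|M_t|$. Hence $M_t^2\le\sum_{i<j}|\bar\epsilon_i||\bar\epsilon_j|$. Independence and the von Bahr–Esseen inequality give
$$
\mathbb EM_t^2\le3(\mathbb E|\bar\epsilon_1|)^2\le12\sigma^2n_t^{2/\gamma-2}.
$$
The sum $\sum_{i\le T}i^{2/\gamma-2}$ is at most $2\sqrt T$ if $\gamma\ge4/3$, and at most $2T^{2/\gamma-1}$ otherwise. Combining this with (B.6), (B.7) and Hardy's inequality, we obtain
$$
\mathbb E\sum_{t\le T}(\hat\chi_t-\chi)^2\le C\big(\mathbb E\Gamma(T)+\sqrt T+T^{2/\gamma-1}\big).
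$$

In an earning period, the Lipschitz property of $\varphi\circ\Pi$ gives
$$
(p_t-p_t^*)^2\le C\big(\|x_t-\mu_t\|^2+(\hat\chi_t-\chi)^2\big).
$$
In any other period, $(p_t-p_t^*)^2\le u^2$ and the tracking cost is one. Summing over $t$ and using (2.4) completes the proof. Q.E.D.

**Proof of Theorem 2.** The offset cancels in differences of the target (3.1). Hence $\|\mu_t-\mu_s\|\le L\|\theta_t-\theta_s\|$ for a constant $L\ge1$ that does not depend on $F$. It follows that $\Psi_{L\delta}(\boldsymbol\mu)\le\Psi_\delta(\boldsymbol\theta)$ for all $\delta$, and so $\mathcal G(\boldsymbol\mu)\le L^2\mathcal G(\boldsymbol\theta)$. Lemmas 1, 4 and 5 now give (3.6). The other claims follow from (2.3) and from the fact that $2/\gamma-1\le1/2$ when $\gamma\ge4/3$. Q.E.D.

## Appendix C: Proofs of the results in Section 4.

**Proof of Theorem 3.** By (3.1), $S(\boldsymbol\mu)=S(\boldsymbol\theta)$. Combine the second bound of Lemma 4 with Lemma 5. Q.E.D.

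**Proof of Theorem 4.** The vectors $Z_s$, $s\in I$, are independent of each other and of the past. They satisfy $\mathbb EZ_s=\theta_s$ and
$$
\mathbb E\|Z_s\|^2\le v:=4\|\mathfrak X^{-1}\|^2(1+u^2)H^2.
$$
Let $\bar\theta_I\in\Theta$ be the average of $\theta_s$ over $I$, and let $L_\varphi$ be the Lipschitz constant of $\varphi\circ\Pi$. Then
$$
\mathbb E\big(\varphi(\Pi\bar Z_I)-\varphi(\bar\theta_I)\big)^2\le L_\varphi^2v/|I|.
$$
Since $\alpha_s=2|\beta_s|p_s^*$, we have
$$
\varphi(\bar\theta_I)=\frac{\sum_{s\in I}|\beta_s|\,p_s^*}{\sum_{s\in I}|\beta_s|}.
$$
This is a convex combination of the optimal prices in $I$. It is therefore within $(u-\ell)\,o(I)$ of $p_t^*$ for every $t\in I$. Thus (3.2) holds with
$$
K=2\max\{1,\ L_\varphi^2v/(u-\ell)^2\}.
$$

Targets and outputs lie in an interval of length one, so Lemma 4 applies. Under $\pi^\circ$ we have $\sum_{t\le T}(p_t-p_t^*)^2\le(u-\ell)^2\,\Gamma(T)$. Finally, $S(\boldsymbol\mu)=S(\mathbf p^*)$, and $\mathcal G(\boldsymbol\mu)\le C\,\mathcal G(\mathbf p^*)$ by the scaling argument in the proof of Theorem 2. The result follows from (2.4). Q.E.D.
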